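# Two Dichotomies for Propagating the Global Cardinality Constraint with Bounded-Coefficient Side Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global cardinality constraint (*gcc*) is often posted together with linear constraints on the numbers of occurrences of the values. We ask for which coefficient matrices this conjunction can be propagated efficiently. We prove two dichotomies, each covering every class of matrices that has bounded integer entries and is closed under taking submatrices. The first concerns the extended *gcc*, in which every count and every linear form ranges over a listed set. Here bounds consistency takes polynomial time if a parameter of the value order, the cut number, is bounded, and is NP-hard otherwise. The second concerns the ordinary *gcc*, in which these sets are intervals and the order of the values is left free. Here domain consistency takes randomized polynomial time if the matrices have a signed laminar form, up to a perturbation with boundedly many distinct rows and columns, and is NP-hard otherwise.

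## 1 Introduction

A constraint solver prunes more when it reasons about several constraints at once. This helps only if the combined propagator is efficient, so we would like to know which combinations have one. In this paper we study the question for the global cardinality constraint (*gcc*), which bounds the number of times each value is used. In rostering and timetabling these counts are often constrained further. A group of shifts may have a joint quota, two shifts may have to be staffed equally, or the total of the hours may be fixed. All of these are linear constraints on the counts.

The *gcc* alone is well understood. Régin [16] enforces domain consistency with flows. Quimper, van Beek, López-Ortiz, Golynski, and Sadjad [14] enforce bounds consistency in linear time after sorting, by treating the lower and upper bounds separately. For the *extended gcc*, where each count ranges over an arbitrary set, domain consistency is NP-hard [15], although bounded treewidth restores tractability [19].

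For side constraints, a number of individual cases are known. Conjunctions of quotas are NP-hard in general [17]. Flows solve them when the sets involved are cross-free [7] or form a network hypergraph [9]. Bounds consistency is tractable for quotas on intervals of values [6], and for an *alldifferent* constraint with one sum inequality [2]. These results do not say where tractability ends. The dichotomy of Bulatov and Marx [4] addresses a different question, with a fixed set of values and constraints on the variables themselves.

We present two classifications. Both apply to classes of matrices with bounded integer entries that are closed under taking submatrices.

- For the extended *gcc*, with a listed set for each linear form, bounds consistency is polynomial if only boundedly many rows can differ pairwise on both sides of any point in the value order. Otherwise it is NP-hard.
- For the ordinary *gcc*, with the value order left free, domain consistency is in randomized polynomial time if the matrices are bounded perturbations of the signed laminar matrices that we call *tame*. Otherwise even bounds consistency is NP-hard.

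The tractable side of the second result goes beyond flows, since it contains the Exact Matching problem. We do not classify bounds consistency of the ordinary *gcc* for classes that restrict the value order.

Several ingredients come from earlier work. Our dynamic program adapts a scheduling decomposition of Baptiste [1]. The reduction from matching-like integer programs with a few extra rows to Exact Matching is known (see Lassota and Ligthart [11]). Cutting a rank decomposition into parts that resist perturbation is an idea used by Campbell et al. [5] for vertex-minors. The graph in Lemma 11 resembles the display graph of Bryant and Lagergren [3].

## 2 Background

There are $n$ variables $x_1,\dots,x_n$, with domains contained in the ordered set of values $D=[1,d]$. Given an assignment, the *count* $c_v$ is the number of variables that take the value $v$. Let $A$ be an integer matrix with row set $R$ and column set $D$.

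**Side constraints** The constraint $egcc(A)$ comes with explicitly listed sets $K_v$ and $K_r$. It requires $c_v\in K_v$ for all $v\in D$ and $(Ac)_r\in K_r$ for all $r\in R$. The constraint $gcc(A)$ is the case in which all these sets are intervals.

**Local consistency** A constraint is *domain consistent* if every value in every domain is used by some solution. It is *bounds consistent* if the two extreme values of every domain are used by solutions once each domain is replaced by the interval that it spans.

**Admissible class** A class $\mathcal A$ of matrices is *admissible* if its entries are integers in $[-\Delta,\Delta]$ for some constant $\Delta$, and it is closed under deleting rows, deleting columns, and reordering rows. It is *order-free* if it is also closed under reordering columns.

Complexity statements about $\mathcal A$ refer to inputs whose matrix lies in $\mathcal A$. A polynomial satisfiability test gives a polynomial propagator, since we can fix each variable to each value in turn. Conversely, a propagator empties a domain exactly when there is no solution. For bounds consistency, both remarks apply to satisfiability with interval domains.

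A family of sets is *laminar* if any two of its members are disjoint or nested. The *support* of a row is the set of columns in which it is nonzero.

**Uniform sequence** A *block* is a list $R_i$ of distinct rows together with a list $C_i$ of distinct columns. A sequence of blocks is *uniform* of type $(L,M,U)$ if the submatrix $A[R_i,C_j]$ equals $L$ for $j<i$, equals $M$ for $j=i$, and equals $U$ for $j>i$.

By Ramsey's theorem, every long enough sequence of blocks of bounded size has a uniform subsequence of any prescribed length. We say that we *thin* a sequence when we pass to a subsequence by Ramsey's theorem or the pigeonhole principle.

## 3 The Two Classifications

The gap after value $j$ divides each row into a *left part*, on the columns $[1,j]$, and a *right part*, on the other columns.

**Cut number** The cut number of $A$ is the largest $k$ such that, at some gap, there are $k$ rows with pairwise different left parts and pairwise different right parts.

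**Theorem 1.** *Let $\mathcal A$ be admissible. If its cut number is bounded, then bounds consistency of $egcc(A)$ can be enforced in deterministic polynomial time. Otherwise satisfiability with interval domains is NP-complete, and enforcing bounds consistency is NP-hard.*

For the second classification, fix signs $\varepsilon_v\in\{1,-1\}$ and write $z(Z)=\sum_{v\in Z}\varepsilon_vc_v$.

**Tame matrix** A matrix $B$ is *tame* if there are signs, a laminar family $\mathcal L$ of nonempty sets of columns, and disjoint pairs of maximal members of $\mathcal L$ with the following property. Every nonzero row of $B$ computes a multiple of $z(Z)$ for some $Z\in\mathcal L$, or a multiple of $z(Z)+z(Z')$ or $z(Z)-z(Z')$ for one of the pairs. A matrix is *$k$-tame* if it equals $B+W$, where $B$ is tame and $W$ has at most $k$ distinct rows and at most $k$ distinct columns.

The *Exact Matching* problem asks whether a graph with red and blue edges has a perfect matching with a given number of red edges. It is in RP [12].

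**Theorem 2.** *Let $\mathcal A$ be admissible and order-free. If there is a $k$ such that all its members are $k$-tame, then domain consistency of $gcc(A)$ can be enforced in polynomial time with an oracle for Exact Matching, and hence in randomized polynomial time. Otherwise satisfiability is NP-complete even with interval domains, and enforcing either domain or bounds consistency is NP-hard.*

*Example 1.* The rows $c_i-c_{d+1-i}$ form a tame matrix of unbounded cut number. The rows $c_{3i-2}+c_{3i-1}$ and $c_{3i-1}+c_{3i}$ have cut number at most three, but they are not $k$-tame for any fixed $k$ (Lemma 7). So neither condition implies the other.

*Example 2.* Given a graph, take a variable for each vertex and a value for each end of an edge. Each variable chooses one of the ends at its vertex. Require the two ends of every edge to have equal counts, and fix the total count of the red ends. This matrix is 2-tame and expresses Exact Matching. Thus the randomization in Theorem 2 can be removed for all classes if and only if Exact Matching is in P.

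## 4 Bounds Consistency

In this section we prove Theorem 1.

### 4.1 Bounded Cut Number

We first represent the allowed count vectors as paths, and then fit the variables to a path.

**Lemma 1.** *Suppose that $A$ has cut number at most $k$, where $k\ge1$. We can build a layered graph with layers $0,\dots,d$, each of at most $(2\Delta n+1)^{k^2}$ nodes, and with labeled arcs, such that the following holds. A vector $c$ of counts summing to $n$ labels a path from layer $0$ to layer $d$ if and only if it satisfies all the sets $K_v$ and $K_r$.*

*Proof.* At gap $j$, form the bipartite graph whose vertices are the distinct left and right parts and whose edges are the rows. By König's theorem it has a vertex cover of size at most $k$. Call a row *heavy* at $j$ if its left part has more than $k$ neighbors, and *light* otherwise.

The *registers* at $j$ are the left parts of the heavy rows and the right parts of the light rows. Each register belongs to the cover or is adjacent to a left part in the cover that has at most $k$ neighbors. Hence there are at most $k^2$ registers.

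A row that is heavy at $j$ is heavy at $j-1$, because rows with equal left parts and different right parts keep both properties when the gap moves left. All rows are light at $d$. By convention, all rows are heavy at $0$.

A node of layer $j$ gives each register a value in $[-\Delta n,\Delta n]$, with empty parts given the value $0$. For a row $r$, write $\lambda_j(r)$ or $\rho_j(r)$ for the value of its left or right register. We join nodes of layers $j-1$ and $j$ by an arc labeled $c_j\in K_j\cap[0,n]$ when the following conditions hold.

1. If $r$ is heavy at $j$, then $\lambda_j(r)=\lambda_{j-1}(r)+A_{rj}c_j$.
2. If $r$ is light at $j-1$, then $\rho_{j-1}(r)=A_{rj}c_j+\rho_j(r)$.
3. For every other row, $\lambda_{j-1}(r)+A_{rj}c_j+\rho_j(r)\in K_r$.

Along a path, the left registers hold the true partial sums by induction from the left, and the right registers do so by induction from the right. Condition 3 tests each row exactly once. Conversely, the true partial sums of an allowed vector define a path. □

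**Lemma 2.** *Given such a graph and variables with domains $[a_i,b_i]$, we can decide in polynomial time whether the counts of some assignment label a path from layer $0$ to layer $d$.*

*Proof.* Replace each arc that enters layer $j$ with label $c_j$ by one ordinary arc followed by $c_j$ *slot* arcs. The new nodes, and the nodes of layer $j$, have *time* $j$. A slot of time $j$ can hold a variable whose domain contains $j$.

Sort the variables so that $b_1\le\dots\le b_n$. For nodes $p,p'$, let $F_i(p,p')$ state that the slots of some path from $p$ to $p'$ can be filled by exactly the variables $x_h$ with
$$h\le i\quad\text{and}\quad time(p)<a_h\le time(p').$$
Then $F_0$ is reachability without slots, and the answer is $F_n$ between the first and last layers.

If $a_i\notin(time(p),time(p')]$, then $F_i(p,p')=F_{i-1}(p,p')$. Otherwise we claim that $F_i(p,p')$ holds if and only if there is a slot $(s,s')$ of time $v\in[a_i,b_i]$ such that $F_{i-1}(p,s)$ and $F_{i-1}(s',p')$ both hold.

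The condition is clearly sufficient. For necessity, fix the path and fill it with $x_i$ in the latest possible slot, of time $v$. Variables with $a_h>v$ come after this slot. Suppose that a variable with $a_h\le v$ also came after it, at time $v'$. Then $v\le v'\le b_h\le b_i$, so exchanging the two variables would move $x_i$ later. This proves the recurrence, which has polynomially many entries. □

The first half of Theorem 1 follows. For fixed $k$ the running time is also polynomial in $\Delta$, so the algorithm accepts coefficients written in unary.

### 4.2 Unbounded Cut Number

**Lemma 3.** *If an admissible class has unbounded cut number, then for every $t$ it contains a matrix of the following form. The rows are $r_1,\dots,r_t$. The first $t$ columns are $v_1,\dots,v_t$ and the last $t$ are $w_1,\dots,w_t$, each in this order or its reverse. The sequences $(r_i,v_i)$ and $(r_i,w_i)$ are uniform, and in neither type are the three numbers $L,M,U$ all equal. The types and directions do not depend on $t$.*

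*Proof.* Take many rows with pairwise different left parts and pairwise different right parts. Choose a left column $v_1$ on which they are not constant. Keep the rows having the most frequent entry there, let $r_1$ be a row having another entry, and repeat on the rows kept. The columns chosen are distinct, and thinning gives a uniform sequence with $M\ne L$.

Apply the same procedure to the right parts of the chosen rows. This may list them in another order. By the Erdős–Szekeres theorem we can thin until the two orders agree or are opposite, and both sequences of columns are monotone. Reversing a uniform sequence only exchanges $L$ and $U$. There are finitely many choices of types and directions, so one choice occurs for all $t$. □

The next lemma makes interval domains enforce equalities. The *span* of a set of positions is the smallest interval containing it. A partition of $[1,N]$ is *noncrossing* if, of any two groups, one has no member in the span of the other. The spans are then laminar, and each span is a union of groups.

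**Lemma 4.** *Let $q\ge2$, and let a noncrossing partition of $[1,N]$ into groups of two to four positions be given. In time polynomial in $N$ and $q$ we can construct variables with interval domains in $[1,N]$ and injective maps $h_i:[0,q-1]\to\mathbb N$ with the following property. The counts $h_1(\sigma_1),\dots,h_N(\sigma_N)$ are attained by an assignment if and only if the symbols $\sigma_i$ are constant on every group.*

*Proof.* Let $F=q^3$. For a group $\{i_1,\dots,i_g\}$ define
$$f_{i_1}(\sigma)=F-\sigma(1+q+\dots+q^{g-2}),\qquad f_{i_j}(\sigma)=q^{j-2}\sigma\quad(j\ge2).$$
Write $f_i$ for $f_i(\sigma_i)$. By uniqueness of base $q$ expansions, the $f_i$ of a group sum to $F$ if and only if its symbols are equal.

Let $e_i$ be the number of spans that contain $i$. It has a constant value $e_G$ on each group $G$. Put
$$E=F\sum_Ge_G,\qquad H=N^2F+1,\qquad h_i(\sigma)=(H+e_i)f_i(\sigma).$$
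Both $E$ and $\sum_ie_if_i$ are less than $H$. For each group, create $HF$ variables whose domain is its span. Also create $E$ variables with domain $[1,N]$.

If every group sums to $F$, then position $i$ can take $Hf_i$ variables of its group and $e_if_i$ of the others.

Conversely, suppose that the counts are attained. Comparing totals modulo $H$ gives $\sum_ie_if_i=E$. Let $s_G$ be the sum of the $f_i$ over the span of $G$, minus $F$ times the number of groups in that span. The span must receive all the variables of those groups, and $\sum_ie_if_i<H$, so $s_G\ge0$. On the other hand,
$$\sum_Gs_G=\sum_ie_if_i-E=0.$$
Hence every $s_G$ is zero. Working outward from the smallest spans, every group sums to $F$. □

We will also use a consequence of Hall's theorem. Copying every variable $\Lambda$ times and multiplying all counts by $\Lambda$ does not affect whether the counts can be attained.

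*Proof of the second half of Theorem 1.* Membership in NP is clear. We reduce from the problem of assigning symbols in $[0,q-1]$ to the vertices of an $m\times m$ grid, subject to a listed relation on each edge. This is NP-hard by the usual reduction from Clique. In that reduction, vertex $(a,b)$ holds two vertices of the input graph. The first is constant along grid rows and the second along grid columns. They are equal if $a=b$ and adjacent otherwise.

Let layer $\ell$ consist of the grid vertices with $a+b=\ell$. For successive $\ell$, list the edges between layers $\ell$ and $\ell+1$. Order them by the value of $a-b$ at their midpoints, increasing when $\ell$ is even and decreasing when $\ell$ is odd. This numbers the edges $1,\dots,N$.

The edges at a vertex form a group. The vertices of the even layers give one partition of $[1,N]$, and those of the odd layers give another. Both are noncrossing. Indeed, different layers of the same parity use disjoint parts of the list, while the vertices of a single layer are met in one order and then in the reverse order.

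Take the matrix of Lemma 3 with $t=4N$. Its first half will carry the even partition and its second half the odd one. Each half has its own variables, so its total count is known and its direction is immaterial. Up to a known constant, a half of type $(L,M,U)$ with counts $c_1,\dots,c_t$ contributes
$$(M-U)c_j+(L-U)(c_1+\dots+c_{j-1})$$
to row $r_j$. We constrain only the rows $r_{4i-2}$ and $r_{4i}$. Columns not mentioned below are required to have count $0$.

*Case $L=U$.* Then $M\ne U$. Put position $i$ of Lemma 4 on column $4i-2$, with allowed counts $h_i(\sigma)$. Row $r_{4i-2}$ reads this count, which determines $\sigma_i$. Row $r_{4i}$ reads $0$.

*Case $L\ne U$.* Give position $i$ two columns. Column $4i-3$ has allowed counts $qh_i(\sigma)+\sigma$, and column $4i-1$ has allowed counts $[1,q]$. Use $q$ copies of each variable of Lemma 4, with its domain extended to cover both columns of each of its positions. For each $i$, add $q$ variables with domain $[4i-3,4i-1]$.

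In this case the constrained rows read prefix sums. We require the sum read by $r_{4i}$ to be divisible by $q$. By induction on $i$, this forces the count $q-\sigma_i$ on column $4i-1$, and the sum read by $r_{4i-2}$ is congruent to $\sigma_i$ modulo $q$. The two columns together receive $qh_i(\sigma_i)$ variables besides the $q$ added ones. Conversely, the added variables can supply the amounts $\sigma_i$ and $q-\sigma_i$. So these counts are attainable exactly when those of Lemma 4 are.

It remains to join the halves. Let $n'$ be the number of variables in the second half, and scale the first half by $\Lambda=2\Delta n'+1$. A constrained row now equals a constant plus $\mu\Lambda y+\mu'y'$. Here $y$ and $y'$ are the two readings, $0\le y'\le n'$, and $1\le|\mu|,|\mu'|\le2\Delta$. This value determines both $y$ and $y'$, so a set $K_r$ of polynomial size can impose any relation between them.

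We use $r_{4i}$ for the divisibility requirements. We use $r_{4i-2}$ to impose the relation of edge $i$ on its two symbols. The resulting constraint is satisfiable if and only if the grid problem is. □

## 5 Domain Consistency

In this section we prove Theorem 2. We first characterize tame matrices by small obstructions. We then show that a long uniform sequence of obstructions makes the constraint hard, and that a matrix without such a sequence is $k$-tame.

### 5.1 Tame Matrices

**Obstruction** An *obstruction* is a matrix obtained from one of
$$O_0=\begin{pmatrix}p&q\end{pmatrix},\quad O_1=\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix},\quad O_2=\begin{pmatrix}1&1&1\\1&-1&0\end{pmatrix},\quad O_3=\begin{pmatrix}-1&1&1\\1&-1&1\\1&1&-1\end{pmatrix}$$
by permuting rows and columns, negating columns, and multiplying rows by nonzero rationals. In $O_0$, the integers $0<p<q$ are coprime.

**Lemma 5.** *A matrix is tame if and only if no submatrix is an obstruction. The signs, the laminar family, and the pairs can be found in polynomial time.*

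*Proof.* Submatrices of a tame matrix are tame, as we see by restricting $\mathcal L$. A tame matrix has the following properties.

1. The nonzero entries of a row have one absolute value.
2. The supports of the rows are laminar.
3. If one support lies properly inside another, the two rows are proportional on the smaller one.
4. No three pairwise nonproportional rows have the same support.

The four obstructions violate these properties in turn.

Conversely, suppose that there is no obstruction. Excluding $O_0$, $O_1$, and $O_2$ gives properties 1, 2, and 3. Suppose that property 4 fails. Scale the three rows to have entries $\pm1$ on their support, and negate columns so that the first row is all ones there. The other two rows then divide the support in two different nontrivial ways. Hence at least three of the columns $(1,\pm1,\pm1)^T$ occur, and any three of these form a copy of $O_3$.

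For each maximal support, take the signs from one row with that support. If a second, nonproportional row has the same support, split the support into the sets $Z,Z'$ on which the two rows have equal and opposite signs, and pair these sets. By property 3, every smaller support inside it lies in $Z$ or in $Z'$. These pairs and the remaining supports give $\mathcal L$. □

We say that a vector is *between* two others if this holds in every coordinate. Every obstruction $O$ has a *rigid vector*. This is an integer vector $g$ without zero entries and with $\|g\|_1\ge3$, having the following property:

> If $h$ is an integer vector between $0$ and $g$, and $Oh$ is between $0$ and $Og$, then $h=0$ or $h=g$.

For $O_0,O_1,O_2,O_3$ we can take $(q,-p)$, $(1,-1,1)$, $(1,1,-1)$, and $(1,1,1)$, respectively. Each is checked directly, and the property carries over under the permitted operations.

The matrix $O_3$ shows how the two kinds of bounds, which are independent for the plain *gcc* [14], can interact. For counts in $\{0,1\}$, the lower bounds $O_3c\ge0$ say that the sum is not one, and the upper bounds $O_3c\le1$ say that it is not two. Either condition alone is a tractable general factor constraint [8]. Together they force three counts to be equal.

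A *bidirected system* is a system of equations over bounded integer unknowns, with coefficients in $\{0,\pm1\}$, in which each unknown occurs in at most two equations.

**Lemma 6.** *Let $B$ be tame, and let $S$ be a nonempty set of integer vectors defined by finite lower and upper bounds on $c$ and on $Bc$.*

*(i) The set $S$ is the projection of the solutions of a bidirected system in which each $c_v$ occurs at most once. The system can be built in time polynomial in the size of $B$ and the magnitude of the bounds on $c$.*

*(ii) If $c,c'\in S$ and $c_v\ne c'_v$, then there is a $c''\in S$ between $c$ and $c'$ with $c''_v\ne c_v$ and $\|c''-c\|_1\le2$.*

*Proof.* (i) Introduce an unknown $z(Z)$ for each $Z\in\mathcal L$. One equation expresses it through the maximal members of $\mathcal L$ properly inside $Z$ and the remaining values of $Z$. Rows that are multiples of $z(Z)$ become bounds on this unknown.

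For a pair, put $a=z(Z)$ and $b=z(Z')$. So far each of these occurs once. We must impose $a+b\in I$ and $a-b\in J$ for finite intervals $I,J$. Write
$$I=I_0+\{0,2,\dots,2\alpha\},\qquad J=J_0+\{0,2,\dots,2\beta\},$$
where $I_0,J_0$ are intervals with at most three elements. The allowed points are
$$(a,b)=s+\lambda(1,1)+\mu(1,-1),\qquad \lambda\in[0,\alpha],\ \mu\in[0,\beta],$$
where $s$ ranges over the set $S_0$ of points allowed by $I_0$ and $J_0$.

Two intervals of three elements allow either a unit square or a point with its four neighbors, according to the parity of their midpoints. A proper subset of a unit square lies within a point and its neighbors. So $S_0$ is a unit square, or lies within a point and its neighbors.

In the first case, describe $s$ by one 0/1 unknown for each coordinate. In the second case, use one 0/1 unknown for each point of $S_0$, and require these to sum to one. Relative to the center, each of them changes at most one coordinate. In both cases the two equations for $a$ and $b$ leave the system bidirected.

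(ii) Extend $c$ and $c'$ to solutions of the system, and divide their difference into unit steps. In each equation, pair the steps that raise its left side with those that lower it. This links the steps into paths and cycles. A step of any count occurs in at most one equation, so it is an end of a path. Apply a path that contains a step of $c_v$. All equations and bounds are preserved, and at most two of the steps change counts. □

### 5.2 Bad Sequences

**Bad sequence** A uniform sequence of type $(L,M,U)$ is *bad* if $M-U$ is not tame. A matrix is *$t$-free* if it has no bad sequence of length $t$. We always take $t\ge3$.

By Lemma 5 we can shrink the blocks of a bad sequence until $M-U$ is an obstruction. An obstruction has no zero row or column, so no row or column of $A$ occupies the same place in two blocks. Each block therefore meets at most twelve others, and we can thin the sequence until its blocks are disjoint.

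**Lemma 7.** *For every $k$ there is a $t$ such that every $k$-tame matrix is $t$-free.*

*Proof.* Let $A=B+W$ have a long bad sequence with disjoint blocks and obstruction $O=M-U$. Let $g$ be a rigid vector of $O$. There are three blocks $i<j<m$ whose corresponding rows are equal in $W$, and whose corresponding columns are equal in $W$.

Let $h$ equal $g$ on $C_j$, equal $-g$ on $C_m$, and vanish elsewhere. Then $Wh=0$. Hence $Bh=Ah$, which equals $0$ on $R_i$ and $Og$ on $R_j$.

By Lemma 6(ii), there is an $h'$ between $0$ and $h$ such that $Bh'$ is between $0$ and $Bh$, $\|h'\|_1\le2$, and the restriction $g'$ of $h'$ to $C_j$ is nonzero. In particular, $Bh'$ vanishes on $R_i$. Subtracting the rows $R_i$ from the rows $R_j$ cancels $W$ and shows that $Bh'$ equals $Og'$ on $R_j$. Thus $Og'$ is between $0$ and $Og$, contradicting rigidity. □

**Lemma 8.** *If an admissible order-free class has bad sequences of every length, then satisfiability of $gcc(A)$ is NP-complete, even with interval domains.*

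*Proof.* Only finitely many types are possible once $M-U$ is an obstruction. So there is one type $(L,M,U)$, with obstruction $O=M-U$, for which the class contains the full uniform block matrix of every length. Let $O$ have $s$ columns and rigid vector $g$, and put $p_j=\max(0,-g_j)$.

We first work with separate copies of $O$. A *cell* consists of $s$ values whose count vector $y$ is between $p$ and $p+g$, with $Oy$ between $Op$ and $O(p+g)$. By rigidity, $y=p+\theta g$ with $\theta\in\{0,1\}$. The count of its $j$th value is $0$ or $|g_j|$.

A *pool* is a set of values that is the common domain of a specified number of variables. Our pools will be disjoint, so each one fixes the total count of its values.

A *switch* is a gadget with two states and at least three unpooled values, called *ports*, whose counts change with the state. If $s=3$, a cell is a switch. If $s=2$, pool the first values of $|g_2|$ cells with the second values of $|g_1|$ further cells, using $|g_1g_2|$ variables. The equation
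$$|g_1|a+|g_2|b=|g_1g_2|$$
has only the nonnegative solutions $(|g_2|,0)$ and $(0,|g_1|)$. So all these cells change state together, and their $|g_1|+|g_2|\ge3$ remaining values are the ports. In both cases, pooling corresponding ports of several switches lets us fix the sum of their states.

We reduce from 1-in-3 satisfiability without negations [10]. For a Boolean variable with $o$ occurrences, arrange $2o$ switches in a cycle. Join consecutive switches alternately through their second ports and through each of their later ports, so that their states sum to one. The odd switches now hold the truth value, and the even ones hold its complement.

Give each occurrence one odd and one even switch. For each clause, pool the first ports of its three odd switches with state sum one, and those of its three even switches with state sum two. Every value is now in exactly one pool, and the construction is satisfiable if and only if the formula is.

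Suppose that it has $N$ cells and $n_0$ variables. We realize it in the block matrix of length $3N$. Cell $j$ uses the columns of block $3j-1$. The columns of block $3j-2$ are in no domain. Put $K=\max_i|g_i|$. The columns of all the blocks $3j$ form one more pool, with $sKN-n_0\ge0$ variables. Define
$$e_j=K\bigl((j-1)L+(N-j+1)U\bigr)\mathbf 1.$$
Require the rows of block $3j-2$ to equal $e_j$. Require the rows of block $3j-1$ to be between $e_j+Op$ and $e_j+O(p+g)$. Leave the other rows unconstrained.

In every assignment, the rows of block $3j-1$ minus those of block $3j-2$ equal $Oy_j$, where $y_j$ is the count vector of cell $j$. So the cell constraints hold in any solution. Conversely, given a solution of the cell construction, give block $3j$ the counts $K\mathbf 1-y_j$. This uses exactly the variables of the extra pool, and makes the rows of block $3j-2$ equal to $e_j$.

Finally, order the values so that every pool is an interval. □

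### 5.3 Matrices Without Long Bad Sequences

We now show that a $t$-free matrix with entries in $[-\Delta,\Delta]$ is $k$-tame, for a $k$ depending only on $t$ and $\Delta$. In this subsection, "bounded" means bounded in terms of $t$, $\Delta$, and any other constant in the statement being proved.

For $X\subseteq R\cup D$, let $A[X]$ be the submatrix on the rows and columns in $X$. Define, with ranks taken over the rationals,
$$f(X)=\operatorname{rank}A[R\cap X,D\setminus X]+\operatorname{rank}A[R\setminus X,D\cap X].$$
This function is symmetric and submodular, and it is at most one on singletons.

A *decomposition* is a tree of maximum degree three whose leaves are the elements of $R\cup D$. Its *width* is the largest value of $f$ on the leaves on one side of an edge. The width of $A$ is the least width of a decomposition. For fixed $\rho$, the algorithm of Oum and Seymour [13] finds in polynomial time a decomposition of width at most $3\rho+1$ whenever the width is at most $\rho$.

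We will use the fact that a matrix of rank $\rho$ with entries in $[-\Delta,\Delta]$ has at most $(2\Delta+1)^\rho$ distinct rows, and at most as many distinct columns.

**Lemma 9.** *Let $A$ be $t$-free, with a given decomposition of width $\rho$. In polynomial time we can write $A=B+W$, where $B$ is tame and $W$ has entries in $[-\Delta,\Delta]$ and boundedly many distinct rows and columns.*

*Proof.* Call a set $X$ *good* if $A[X]-W_X$ is tame for some matrix $W_X$ with entries in $[-\Delta,\Delta]$ satisfying the following condition. Two rows of $X$ that agree in $A$ on the columns outside $X$ are equal in $W_X$, and likewise for columns. If $f(X)$ is bounded, there are boundedly many candidates for $W_X$, and we can test them all. Sets of at most one element are good.

Root the decomposition so that each node has at most two children. While there is a node whose set of remaining leaves is not good, take a lowest such node $\nu_i$ and remove its remaining leaves $X_i$. Goodness always refers to the original matrix. Each $X_i$ is the disjoint union of at most two good sets.

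We claim that the number of steps is bounded. For $i<j$, the node $\nu_j$ is an ancestor of $\nu_i$ or is incomparable with it. Thin the sequence until the nodes form a chain or an antichain, and let $Y$ be the union of the sets $X_i$ retained.

Every element of $Y\setminus X_i$ lies outside the subtree of $\nu_i$, or inside the subtree of the preceding node of the chain. Hence the submatrices between $X_i$ and $Y\setminus X_i$ have rank at most $2\rho$. Label the rows and columns of $X_i$ according to their entries on $Y\setminus X_i$, using at most $(2\Delta+1)^{2\rho}$ labels of each kind. For a row in $X_i$ and a column in $X_j$ with $i\ne j$, the entry depends only on $i$, $j$, and the two labels.

Thin again until all the sets use the same labels, and the entry is given by one table $U^*$ when $i<j$ and one table $L^*$ when $i>j$. The table $U^*$ defines a candidate $W_{X_i}$. Since $X_i$ is not good, $A[X_i]-W_{X_i}$ contains an obstruction. If enough sets remain, $t$ of these obstructions have the same labels and the same entries in $A$. They form a bad sequence, which proves the claim.

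Every set tested is the leaf set of a node minus boundedly many other such sets, so $f$ is bounded on it. At the end, $R\cup D$ is partitioned into boundedly many good sets $X$. Put $W=W_X$ within each of them, and $W=A$ between different ones. Then $A-W$ is a direct sum of tame matrices, so it is tame. Two rows, or two columns, of one part that agree outside that part are equal in $W$. □

It remains to bound the width. We do this by joining sets of columns one at a time.

**Encoding** A matrix $A$ *encodes* a 0/1 matrix $N$ of the same size if its rows and columns can be divided into boundedly many classes as follows. On each pair of classes, $A$ takes one value where $N=0$ and a different value where $N=1$. We call $A$ *nearly laminar* if it encodes a matrix with laminar row supports.

Encodings compose. If $A$ encodes $N$ with $k$ row classes and $k$ column classes, then $f_A\le k^2(f_N+2)$. This is because $A$ is an affine function of $N$ on each pair of classes.

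For a tame matrix, let the *side* of a column record whether it lies in the second member of a pair. A nonzero entry is determined by the multiplier and kind of its row, together with the sign and side of its column. It follows that a matrix $B+W$ as in Lemma 9 encodes the support of $B$, and so is nearly laminar.

**Lemma 10.** *The columns of a $t$-free matrix can be divided into boundedly many classes, on each of which it is nearly laminar.*

*Proof.* We first show that any $t$-free matrix has a bounded partition of its columns with the following property.

> (∗) Every submatrix with at most three rows and at most twelve columns, all from one class, can be made tame by subtracting a constant from each row. The constant can be taken to be an entry of that row in the whole matrix.

Start with one class. While some block $(R_i,C_i)$ violates (∗), refine all the classes according to their entries in the rows $R_i$. For $i<j$, every row of $R_i$ is constant on $C_j$. So in a uniform subsequence, $U$ has constant rows, and their values occur in the corresponding rows of the first block. That subsequence is bad, and therefore the process stops after boundedly many steps.

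Fix a class. By (∗), each row takes at most three values on it. If it takes three, they are equally spaced, and the constant subtracted must be the middle one whenever all three are visible.

Subtract the middle value from each three-valued row. These rows then form a tame matrix. Otherwise an obstruction, together with three columns displaying the values of each of its rows, would violate (∗). Split the class according to the signs and sides of this tame matrix. On each new class, every row of $A$ takes at most two values.

Apply (∗) again, to the restriction of $A$ to each new class. In a resulting class, fix a column $v_0$ and put
$$X(r)=\{v:A_{rv}\ne A_{rv_0}\}.$$
Suppose that $X(r)$ and $X(r')$ intersect and are not nested. Then four columns, one of them $v_0$, display all combinations of the two values of $r$ and the two values of $r'$. Subtracting either value from each row leaves supports that are not laminar, contrary to (∗). So the sets $X(r)$ are laminar. Classifying each row by its values gives the required encoding. □

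**Lemma 11.** *Let $A$ be $t$-free, and let $D$ be the disjoint union of nonempty sets $D_1,D_2$ on each of which $A$ is nearly laminar. Then $A$ has bounded width.*

*Proof.* The matrix $A$ encodes a matrix $N$ with row supports $X(r)\cup Y(r)$. Here the sets $X(r)\subseteq D_1$ are laminar, and so are the sets $Y(r)\subseteq D_2$.

Let $T_1$ be the tree whose vertices are $D_1$ and the nonempty sets $X(r)$, each joined to the smallest vertex that properly contains it. Define $T_2$ in the same way. Obtain a graph $\Gamma$ from the two trees by adding an edge $X(r)Y(r)$ for each row in which both sets are nonempty.

*Step 1: it suffices to bound the treewidth of $\Gamma$.* Associate each column with the smallest vertex containing it, and each row with those of $X(r),Y(r)$ that are nonempty. Take an optimal tree decomposition of maximum degree three in which each row and column has its own leaf, whose bag contains the associated vertices.

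Consider an edge of this decomposition, and let $Z$ be the intersection of its two bags. Suppose that a row $r$ and a column $v\in X(r)$ lie on opposite sides. The path in $T_1$ from the vertex of $v$ up to $X(r)$ must meet $Z$. The same holds in $T_2$. So, on the columns of the opposite side, the support of $r$ is a union of sets in $Z$. By laminarity it is a disjoint union of such sets. Hence $f_N\le2|Z|$ at this edge, and bounded treewidth gives bounded width for $N$ and for $A$.

*Step 2: large treewidth gives many paths.* By the grid theorem [18], a graph of large enough treewidth has a $2m\times2m$ grid minor. Suppose that $\Gamma$ has one, with $m$ large.

For $i\le m$, let $K_i$ be the union of the branch sets in grid rows $2i-1,2i$ and grid columns $2i-1,2i$. These sets are connected and pairwise intersecting, and no vertex is in more than two of them. The four branch sets where those rows and columns meet contain a cycle. Hence they contain a vertex $y_i$ of $T_2$.

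There is a vertex $Y_0$ of $T_2$ such that the components of $T_2-Y_0$ can be grouped into two sets $Q,Q'$, each containing at least $m/3-1$ of the $y_i$. Any set of fewer than $(m/3-1)/2$ vertices misses some $K_i$ with $y_i\in Q$ and some $K_j$ with $y_j\in Q'$. So it does not separate $Q$ from $Q'$.

By Menger's theorem there are many disjoint paths from $Q$ to $Q'$, with no inner vertex in $Q\cup Q'$. Discard the at most three that contain $Y_0$, $D_1$, or $D_2$. Each remaining path enters $T_1$ along the edge of a row $r_i$, follows a path in $T_1$, and leaves along the edge of a row $r_i'$.

*Step 3: normalizing the paths.* Define
$$Y^*(r)=\begin{cases}D_2\setminus Y(r)&\text{if }Y(r)\supsetneq Y_0,\\ \emptyset&\text{if }Y(r)=Y_0,\\ Y(r)&\text{otherwise.}\end{cases}$$
The matrix $N$ encodes the matrix $N^*$ with supports $X(r)\cup Y^*(r)$, and so does $A$.

The sets $Y^*(r)$ are laminar. Those coming from $Q$ have a union $E$ that is disjoint from the union $E'$ of those coming from $Q'$. Every vertex of $T_2$ other than $Y_0$ and $D_2$ gives a nonempty set, and at most two vertices give the same set.

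If the part of path $i$ in $T_1$ has more than one vertex, we change its two rows. Let the new $r_i'$ be a row for which $X(r_i')$ is the top vertex of that part, using one of the two original rows if possible. Let the new $r_i$ be an original row whose set $Y^*$ lies on the other side of the division $E,E'$. Then $X(r_i)$ lies strictly below the top.

After thinning, and possibly exchanging $E$ and $E'$, we have the following situation. The sets $Y^*(r_i)$ are distinct nonempty subsets of $E$, and the sets $Y^*(r_i')$ lie in $E'$. The tree paths from $X(r_i)$ up to $X(r_i')$ are disjoint. Moreover, one of these alternatives holds for all $i$:

(a) $X(r_i)=X(r_i')$, and the sets $Y^*(r_i')$ are distinct and nonempty;

(b) $X(r_i)\subsetneq X(r_i')$.

Order the indices by nondecreasing $|X(r_i')|$. Thin until the sets $X(r_i')$ are pairwise disjoint or increasing, and the sets $Y^*(r_i)$ are pairwise disjoint, increasing, or decreasing. In case (a), arrange the latter for the sets $Y^*(r_i')$ as well.

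*Step 4: a bad sequence.* For $i\ge3$ choose three columns.

- Choose $a_i\in X(r_i)\setminus X(r_{i-1}')$. This is possible, since otherwise $X(r_{i-1}')$ would lie on the $i$th tree path.
- Choose $b_i\in Y^*(r_{i-1})\setminus Y^*(r_i)$ if these sets decrease, and $b_i\in Y^*(r_i)\setminus Y^*(r_{i-1})$ otherwise. For $j>i$, exactly one of $b_i,b_j$ belongs to $Y^*(r_i)$.
- In case (a), choose $b_i'$ in the same way from the sets $Y^*(r_i')$. In case (b), choose $b_i'\in X(r_i')\setminus X(r_i)$ outside $X(r_{i-2}')$. If $X(r_{i-1}')$ is disjoint from $X(r_i')$ or contained in $X(r_i)$, any element of the difference will do. Otherwise $X(r_{i-1}')$ lies in the difference, and we take an element of $X(r_{i-1}')\setminus X(r_{i-2}')$.

Keep only the even indices, and put $R_i=(r_i,r_i')$ and $C_i=(b_i,a_i,b_i')$. For $i<j$, the matrices $N^*[R_i,C_i]$ and $N^*[R_i,C_j]$ differ exactly at the nonzero entries of $O_1$.

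Thin until corresponding columns are in the same class of the encoding and the sequence is uniform in $A$. Then $M-U$ has the support of $O_1$, so the sequence is bad. Since $A$ is $t$-free, $m$ is bounded, and so is the treewidth of $\Gamma$. □

**Theorem 3.** *For every $t$ and $\Delta$ there is a $k$ such that every $t$-free integer matrix with entries in $[-\Delta,\Delta]$ is $k$-tame. For fixed $t$ and $\Delta$, the matrices $B$ and $W$ can be computed in polynomial time.*

*Proof.* A matrix with one column is tame. Otherwise let $P_1,\dots,P_m$ be the classes of Lemma 10, splitting a class if necessary so that $m\ge2$.

Suppose that $A$ is nearly laminar on $P_1\cup\dots\cup P_j$. By Lemma 11 it has bounded width on $P_1\cup\dots\cup P_{j+1}$. By Lemma 9 it is again nearly laminar there. Since $m$ is bounded, induction shows that $A$ has bounded width. Compute a decomposition by [13] and apply Lemma 9. □

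### 5.4 The Complete Algorithm

*Proof of Theorem 2.* Suppose that there is no $k$ for which all members of $\mathcal A$ are $k$-tame. By Theorem 3 the class has bad sequences of every length, and Lemma 8 gives the hardness.

Otherwise, by Lemma 7, all its members are $t$-free for one $t$. By Theorem 3 we can compute $A=B+W$, where $B$ is tame and $W$ has a bounded number $k$ of distinct columns. Let $\chi(v)\in[1,k]$ identify the column of $W$ at $v$.

Try all the at most $(n+1)^k$ choices of the totals $n_j=\sum_{\chi(v)=j}c_v$ that sum to $n$. Each choice determines $Wc$, so the side constraints become bounds on $Bc$. Build the system of Lemma 6(i), rejecting the choice if the construction meets an empty interval or an empty set $S_0$. Add a 0/1 unknown $y_{iv}$ for each $v\in dom(x_i)$, with the equations
$$\sum_vy_{iv}=1,\qquad\sum_iy_{iv}=c_v.$$
The system is still bidirected. The chosen totals are enforced by the single further equation
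$$\sum_{i,v}(n+1)^{\chi(v)-1}y_{iv}=\sum_j(n+1)^{j-1}n_j.\tag{1}$$

The rest is the standard reduction to matching [11, 20]. Write each unknown as its lower bound plus a sum of 0/1 unknowns. Take two copies of the bidirected system, sharing the unknowns that occur only once, so that every unknown occurs twice. Each equation now says that exactly $b$ of some literals $y$ or $1-y$ are true. If $b$ is out of range, reject this choice of totals.

Create a vertex for each occurrence of a literal. For each equation, create $b$ further vertices adjacent to all its occurrences. If the two occurrences of an unknown have the same sign, join them by an edge. If they have opposite signs, join both to a new vertex. Perfect matchings correspond to solutions, with an occurrence matched into its equation exactly when its literal is true.

In the first copy, the equation $\sum_vy_{iv}=1$ has one edge for each $y_{iv}$. Let $\omega$ be the coefficient of $y_{iv}$ in (1). Replace that edge by a path of $2\omega-1$ edges, of which the odd-numbered ones are red. Equation (1) now fixes the number of red edges, and the graph has polynomial size.

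Thus satisfiability reduces to polynomially many instances of Exact Matching. Testing each variable with each of its values enforces domain consistency. □

## 6 Conclusions

We gave two dichotomies for the *gcc* with linear side constraints, valid for all submatrix-closed classes with bounded integer coefficients. For the extended constraint, bounds consistency is tractable when the cut number is bounded, and NP-hard otherwise. For the ordinary constraint with a free value order, domain consistency reduces to Exact Matching when the matrices are $k$-tame for a fixed $k$, and is NP-hard otherwise. The degrees of the polynomials depend on the class, and we make no claim that the algorithms are practical.

Bounds consistency of the ordinary *gcc* remains unclassified for classes that restrict the value order. Both of our algorithms apply there, but they do not cover everything. Quotas on arbitrary intervals of values satisfy neither of our conditions, and they are tractable by the result of Chabert and Demassey [6].
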